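# The rank of the sparse Riesz condition and heavy-tailed errors in high-dimensional partially linear additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $q$ nonzero groups of coefficients, among $p$ groups of size $d$, in a partially linear additive model with fixed design. After the spline space is projected out, the design is assumed only to satisfy the sparse Riesz condition of rank $Q$. The errors are i.i.d., with tails ranging from Gaussian to polynomial of index greater than two. We assume that $p\ge n$, $Q\ge Cq$ and $Q(d+\log p)\le n^{1-\kappa}$, and that the spline space has dimension at most of order $n^{1-\kappa}$ and does not dominate the risk. We show that the minimax rate depends on $Q$, and we determine it up to constants for Weibull-type tails. For polynomial tails and sufficiently large $\log p$, the Gaussian rate is attainable when $Q$ exceeds a constant times $q\log n/\log(2q)$, and is unattainable when $Q$ is of smaller order. The upper bounds are attained by an iterated group Lasso that clips the residuals differently for each group. The ordinary group Lasso is optimal for Weibull-type tails that are exponential or lighter. For polynomial tails its prediction error can be suboptimal by a power of $n$, for every penalty level.

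*Key words and phrases.* Group Lasso, heavy tails, minimax lower bound, semiparametric regression, sparse Riesz condition.

## 1 Introduction

Suppose that we observe

$$Y_i=\sum_{k=1}^pX_{ik}'\beta_k+\sum_{j=1}^Jg_j(T_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_{ik},\beta_k\in\mathbb R^d$, at most $q$ of the $\beta_k$ are nonzero, the $g_j$ are unknown smooth functions, and the errors are i.i.d. with mean zero. We treat the covariates as fixed.

Wei (2012) estimated $\beta$ by projecting out a spline space and applying the group Lasso of Yuan and Lin (2006). That analysis rests on two assumptions. The errors are sub-Gaussian, and the design satisfies the sparse Riesz condition (SRC) of Zhang and Huang (2008), which says that any $Q$ groups form a well-conditioned matrix. The rank $Q$ need only be a multiple of $q$, and $\log p$ may grow like a power of $n$. We ask how far the assumption on the errors can be weakened when the SRC is all that is known about the design.

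For Gaussian errors, the rate $q(d+\log p)/n$ for the squared error is well understood; see Huang and Zhang (2010) and Lounici et al. (2011). Yu, Levine and Cheng (2019) treat partially linear additive models. In these results, increasing $Q$ beyond a multiple of $q$ brings no benefit.

For heavier tails, two kinds of designs have been studied. Gaussian-type rates remain available for random designs under moment conditions, and for fixed designs whose entries are well spread. See Belloni, Chernozhukov and Wang (2014), Sun, Zhou and Fan (2020) and d'Orsi, Novikov and Steurer (2021). For the identity design, Comminges et al. (2021) showed that the rate is governed by the $q$ largest errors, and they asked which rates arise for other designs. The SRC places no explicit restriction on individual entries, and we know of no minimax result for heavy tails under the SRC alone.

In this paper we show that the answer depends on the rank $Q$. For example, for exponential tails and under the conditions of Section 3, the minimax rate is

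$$\frac qn\left\{d+\log^2n+\Big(1+\frac{\log n}{Q}\Big)\log p\right\}.$$

For every tail that we consider, a rank of order $q\log n/\log(2q)$ reduces the minimax rate to the sum of the Gaussian rate and the rate for the identity design. At smaller ranks there can be designs that are harder than both. This effect appears when $p$ grows faster than any power of $n$. For polynomial tails, fixed $Q$ and large $\log p$, it amounts to a power of $n$. In that range the sub-Gaussian condition of Wei (2012) cannot be replaced by a moment condition, whatever estimator is used, unless the rank is raised.

Section 2 defines the estimators. Section 3 states the general bounds, and Section 4 works them out for two families of tails. Section 5 discusses limitations. All proofs are in Section 6.

## 2 Penalized estimation with clipped residuals

Write (1.1) as $Y=X\beta+g+\varepsilon$. Let $P$ be the orthogonal projection onto the span of the constant vector and the spline basis functions evaluated at the $T_{ij}$. Put $R=\operatorname{rank}(P)$ and $\rho=(I-P)g$. The additive part enters our results only through $R$ and $\rho$. With $m_n$ basis functions per component and components of smoothness $s$, one has $R\le Jm_n+1$ and $\|\rho\|^2=O(nJ^2m_n^{-2s})$.

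Here $\|\cdot\|$ denotes the Euclidean or operator norm, and $|\vartheta|_1=\sum_k\|\vartheta_k\|$. Set

$$U=(U_1,\dots,U_p)=n^{-1/2}(I-P)X,\qquad \theta=\sqrt n\,\beta,\qquad y=(I-P)Y .$$

Then $y=U\theta+\varepsilon+\rho-P\varepsilon$. The group Lasso estimator is $\tilde\beta=\tilde\theta/\sqrt n$, where $\tilde\theta$ minimizes

$$\tfrac12\|y-U\vartheta\|^2+\lambda|\vartheta|_1. \tag{2.1}$$

Clipping large residuals protects against outliers, but it destroys the signal of a group that is concentrated on the clipped rows. We therefore limit the clipping separately for each group.

For $I\subset\{1,\dots,n\}$, let $\omega_k(I)$ be the squared operator norm of the submatrix of $U_k$ with rows in $I$. This set function is monotone and subadditive. Let $\psi_b(x)=\max\{-b,\min(x,b)\}$, applied coordinatewise to vectors. The procedure has positive tuning parameters $\omega_0,t,\eta,\lambda$.

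*Step 1. Define the scores.* Call group $k$ *spiky* if $\omega_k(\{i\})>\omega_0$ for some $i$. For a residual vector $r$, put $b_k(r)=\infty$ if $k$ is spiky. Otherwise let $b_k(r)$ be the smallest $b\in\{t,2t,4t,\dots\}$ such that

$$\omega_k(\{i:|r_i|>b\})\le2\eta .$$

The score of group $k$ is $\Psi_k(r)=U_k'\psi_{b_k(r)}(r)$.

*Step 2. Iterate the group Lasso.* Let $\theta^{(0)}=0$ and $\lambda_j=\max\{\lambda,2^{-j}(\|y\|+n)\}$. Let $\theta^{(j+1)}$ minimize

$$\tfrac12\|U(\vartheta-\theta^{(j)})\|^2-\sum_k\Psi_k(y-U\theta^{(j)})'\vartheta_k+\lambda_j|\vartheta|_1, \tag{2.2}$$

with $\theta^{(j+1)}=0$ if there is no minimizer. At the first $j$ with $\lambda_j=\lambda$, return $\hat\beta=\theta^{(j+1)}/\sqrt n$.

Without clipping, (2.2) is the same problem as (2.1). For $\lambda\ge1$, the procedure solves $O(\log(\|y\|+n))$ convex programs.

## 3 Minimax bounds under the sparse Riesz condition

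We describe the tails by a continuous nondecreasing function $\phi$ on $[1,\infty)$ such that $\phi(1)=1$ and

$$\phi(h+u)\le Ke^{\nu u}\phi(h)\qquad(h\ge1,\ u\ge0) \tag{3.1}$$

for some $K\ge1$ and $0<\nu<1$. Put $\tau(h)=\sqrt{h\phi(h)}$. Our conditions are as follows.

**(C1)** At most $q$ groups of $\beta$ are nonzero, $1\le q\le Q$, $p\ge n$, and $Q(d+\log p)+R\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1)$.

**(C2)** For fixed $0<c_*<1<c^*$, every $\vartheta$ with at most $Q$ nonzero groups satisfies
$$c_*\|\vartheta\|^2\le\|U\vartheta\|^2\le c^*\|\vartheta\|^2.$$

**(C3)** The errors are i.i.d. with mean zero, and $\Pr(|\varepsilon_i|>\tau(h))\le e^{-h}$ for all $h\ge1$.

The case $\phi\equiv1$ is the sub-Gaussian case, and no symmetry is assumed. We impose the SRC on the projected design because a column of $X$ in the spline space has no identifiable coefficient. In our lower bounds, $X/\sqrt n$ satisfies the SRC as well.

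All constants depend only on $c_*,c^*,\kappa,K,\nu$, and $n$ is assumed to be sufficiently large. Define

$$\Phi_u(x)=\max_{1\le w\le u}\frac1w\,\phi\Big(1+\frac{xw\log n}{Q}\Big),\qquad 
\Lambda_u(x)=d+\tau^2\Big(\log\frac nq\Big)+\Phi_u(x)\log p .$$

The upper bounds concern the combined loss

$$\mathcal L(\hat\beta)=\|\hat\beta-\beta\|^2+\|U(\hat\beta-\beta)\|^2 .$$

### 3.1 The minimax rate

**Theorem 3.1.** *There is a constant $c>0$ with the following property. For any dimensions and any $P$ satisfying (C1), there are a design satisfying (C2) and an error law satisfying (C3) such that, with $g=0$,*

$$\inf_{\check\beta}\sup_\beta\Pr\Big(\|\check\beta-\beta\|^2\ge c\,\frac{q\Lambda_q(c)}n\Big)\ge c .$$

*The infimum is over all estimators, which may use the error law. The supremum is over all $\beta$ with at most $q$ nonzero groups.*

For the upper bound, take a large constant $C_1$ and set

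$$H=\max\Big\{1+\frac{C_1q\log n}Q,\ \frac{\log(C_1q)}\nu\Big\},\quad t=\tau(H),\quad \eta=\frac1{q\sqrt{C_1}},\quad\omega_0=\frac{4c^*}Q. \tag{3.2}$$

**Theorem 3.2.** *There are constants $C_1,C_2,C$ with the following property. Suppose that (C1)–(C3) hold, $Q\ge C_1q$, $0<\delta<1$, and*

$$\lambda^2\ge\frac{C_2}\delta\Big\{\Lambda_q(C_1)+\frac{R+\|\rho\|^2}q\Big\}.$$

*Then the estimator of Steps 1 and 2, tuned by (3.2), satisfies $\mathcal L(\hat\beta)\le Cq\lambda^2/n$ with probability at least $1-\delta-C(\log n)/n$.*

The quantity $(R+\|\rho\|^2)/n$ bounds, up to a constant, the risk of the spline estimator of $g$ when $\beta$ is known. When it does not dominate, the two theorems agree except for a constant factor and the constant inside $\Phi_q$.

We call $r_n$ the minimax rate if some estimator has squared error $O_p(r_n)$ uniformly under (C1)–(C3), and no estimator has squared error $o_p(r_n)$ uniformly.

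**Corollary 3.1.** *Suppose that (C1)–(C3) hold and $Q\ge C_1q\log n/\log(2q)$. Then the minimax rate is*

$$\frac qn\Big\{d+\log p+\tau^2\Big(\log\frac nq\Big)\Big\},$$

*provided that $(R+\|\rho\|^2)/n$ is of no larger order.*

**Remark 3.1.** The form of $\Phi_q$ has a simple explanation. The SRC allows about $p/w$ sparse patterns to be written as combinations of $w$ columns each, provided that every pattern has about $D=Q\log p/(w\log n)$ nonzero entries. Errors of size $\tau(h)$ occur with probability $e^{-h}$, so they can imitate one of the patterns when $hD$ is of order $\log p$. This gives $h\asymp w\log n/Q$. The sparsity constraint leaves room for $q/w$ patterns.

### 3.2 The limits of the group Lasso

**Theorem 3.3.** *Suppose that (C1) holds and $Q\ge C_1q$.*

*(i) Assume (C2), (C3), $0<\delta<1$ and $\lambda^2\ge C_2\{\Lambda_Q(1)+\|\rho\|^2/q\}/\delta$. Then $\mathcal L(\tilde\beta)\le Cq\lambda^2/n$ with probability at least $1-\delta-2/n$.*

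*(ii) If $Q\le n^{\kappa/4}$, there are a design, an error law and a vector $\beta$ satisfying (C1)–(C3), with $g=0$, for which the following holds with probability tending to one. For all $\lambda>0$ and all minimizers of (2.1),*

$$\|U(\tilde\beta-\beta)\|^2\ge c\,\frac{q\log p}{nQ}\,\phi\Big(\log\frac n{qQ\log p}\Big).$$

The bound for least squares thus involves a maximum over $w\le Q$, whereas the minimax bounds involve a maximum over $w\le q$. Part (ii) covers every data-driven choice of $\lambda$.

## 4 Two examples

### 4.1 Weibull-type tails

Let $\phi(h)=h^\gamma$ with $\gamma\ge0$. Then (C3) says that $\Pr(|\varepsilon_i|>x)\le\exp(-x^{2/(1+\gamma)})$ for $x\ge1$.

**Corollary 4.1.** *Suppose that (C1)–(C3) hold with this $\phi$ and that $Q\ge C_1q$. Then the minimax rate is*

$$\frac qn\left[d+(\log n)^{1+\gamma}+\Big\{1+q^{(\gamma-1)_+}\Big(\frac{\log n}Q\Big)^\gamma\Big\}\log p\right],$$

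*provided that $(R+\|\rho\|^2)/n$ is of no larger order. The worst-case order of $\mathcal L(\tilde\beta)$ under the best penalty is the same expression with $q^{(\gamma-1)_+}$ replaced by $Q^{(\gamma-1)_+}$.*

In particular, the group Lasso is minimax optimal when $\gamma\le1$.

### 4.2 Polynomial tails

Let $\phi(h)=\max\{1,e^{2(h-1)/a}/h\}$ with $a>2$. After rescaling, (C3) covers every centered law with a finite $a$th moment.

**Corollary 4.2.** *Suppose that (C1)–(C3) hold with this $\phi$, that $Q\ge C_1q$, and that*

$$d+(n/q)^{2/a}+(R+\|\rho\|^2)/q=O(\log p).$$

*(i) If $Q\ge C_1q\log n/\log(2q)$, the minimax rate is $q\log p/n$.*

*(ii) If $Q=o(q\log n/\log(2q))$, the best worst-case squared error exceeds $q\log p/n$ by a factor between $n^{cq/Q}$ and $n^{Cq/Q}$. This factor tends to infinity.*

*(iii) If $Q=n^{o(1)}$, the worst-case prediction error of the group Lasso exceeds $q\log p/n$ by a factor of at least $(n/\log p)^{2/a-o(1)}$.*

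For instance, take $a=4$, $q=d=1$, $\log p\asymp\sqrt n$ and $R+\|\rho\|^2=O(\sqrt n)$. At a fixed rank, every estimator misses the Gaussian rate $n^{-1/2}$ by a power of $n$. When $Q$ is a large multiple of $\log n$, the estimator $\hat\beta$ attains $n^{-1/2}$. At that same rank, the group Lasso can have prediction error at least $n^{-1/4-o(1)}$.

## 5 Concluding remarks

A moderately larger rank in the SRC can take over much of the role of the sub-Gaussian assumption, provided that least squares is modified. Several questions remain.

For polynomial tails below the critical rank, we have found the exponent of the excess factor only up to a constant. Our estimator uses $q$, $Q$, the Riesz constants, $\phi$ and a bound on $\|\rho\|$, and we have not studied adaptation or exact selection. We do not know whether the term $R$ in Theorem 3.2 is needed. Finally, our least favorable designs are deterministic, and we make no claim that the lower bounds hold for designs with i.i.d. rows.

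## 6 Proofs

Write

$$L=\log p,\qquad \zeta=\frac{\log n}Q,\qquad M=\tau\Big(\log\frac nq\Big),\qquad\bar\varepsilon=\psi_M(\varepsilon).$$

Unnumbered constants do not depend on $C_1$ or $C_2$. By (C1), $\kappa\log n\le\log(n/q)\le\log n$, and by (3.1), $M^2\le n$.

By (C3), we may couple $\varepsilon_1$ with $W$, the maximum of $1$ and a standard exponential variable, so that

$$\varepsilon_1^2\le\tau(W)^2\le KWe^{\nu W}. \tag{6.1}$$

Hence $E\varepsilon_1^2\le C$. By (3.1),

$$E\|\varepsilon-\bar\varepsilon\|^2\le n\int_{\log(n/q)}^\infty\tau(h)^2e^{-h}\,dh\le CqM^2. \tag{6.2}$$

We use the matrix Chernoff inequality of Tropp (2012). If $A_i$ are independent positive semidefinite $m\times m$ matrices with $\|A_i\|\le a_0$ and $\|\sum EA_i\|\le\mu$, then

$$\Pr\Big(\Big\|\sum A_i\Big\|\ge u\Big)\le m(e\mu/u)^{u/a_0}\qquad(u\ge e\mu). \tag{6.3}$$

The first lemma shows that few groups can be concentrated on few rows. Its pigeonhole argument is related to the one by which Nelson and Nguyen (2013) bound the sparsity of restricted isometries.

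Let $\bar n=\lceil L/\log n\rceil$. Let $n_k$ be the largest integer in $[0,\bar n]$ such that $\omega_k(I)\le4c^*/Q$ whenever $|I|\le n_k$. Thus $k$ is spiky exactly when $n_k=0$. Put $\ell_k=4(n_k+1)\log n$, so that $\ell_k\le12L$.

**Lemma 1.** *Under (C1) and (C2), $\sum_ke^{-\ell_k}\le2/n$. If $k$ is not spiky, then for every $I$,*

$$\omega_k(I)\le4c^*/Q+32c^*\zeta|I|/\ell_k. \tag{6.4}$$

**Proof.** For a unit vector $u$, the sum of $\|U_k'u\|^2$ over any $Q$ groups is at most $c^*$. So fewer than $Q$ groups have $\|U_k'u\|^2>c^*/Q$.

Fix $r<\bar n$. For every $I$ of size $r+1$, take a $1/2$-net of the unit sphere of $\mathbb R^I$ with at most $5^{r+1}$ points. If $n_k=r$, some net point $u$ has $\|U_k'u\|^2>c^*/Q$. Hence at most $Q(5n)^{r+1}\le n^{3(r+1)}$ groups have $n_k=r$. The last bound also holds for $r=\bar n$, since $p\le n^{\bar n}$. Therefore $\sum_ke^{-\ell_k}\le\sum_{r\ge0}n^{-(r+1)}\le2/n$.

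For (6.4), split $I$ into at most $1+|I|/n_k$ sets of size at most $n_k$, and use $\ell_k\le8n_k\log n$. ∎

Put $\tau_b(h)=\min\{\tau(h),b\}$ and $B(b)=\sup_{h\ge1+\zeta}\tau_b(h)/h$.

**Lemma 2.** *Assume (C1)–(C3), and fix $k$ and $0<b\le M$. With probability at least $1-e^{-\ell_k}$,*

$$\|U_k'\psi_b(\varepsilon)\|^2\le\begin{cases}C(d+M^2),&k\text{ spiky},\\ C\{d+\ell_k\phi(1+\zeta)+\ell_k\zeta B(b)^2\},&\text{otherwise}.\end{cases}$$

**Proof.** Let $\xi_i=\psi_b(\varepsilon_i)-E\psi_b(\varepsilon_i)$. The columns of $U$ are orthogonal to the constant vector, so $U_k'\psi_b(\varepsilon)=U_k'\xi$. Write $\Gamma(s)=\log Ee^{s\xi_1}$, $B=B(b)$ and $B_2=\sup_{h\ge1}\tau_b(h)^2/h$. We claim that

$$\begin{aligned}
&\text{(a)}\quad\Gamma(s)\le CB_2s^2&&\text{for all }s,\\
&\text{(b)}\quad\log Ee^{u\xi_1^2}\le Cu&&\text{for }0\le u\le c/B_2,\\
&\text{(c)}\quad\Gamma(s)\le C\phi(1+\zeta)s^2&&\text{for }|s|\le c/B .
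\end{aligned}$$

Let $z=\psi_b(\varepsilon_1)$. Since $z^2\le B_2W$, the variable $z$ is sub-Gaussian with variance proxy $CB_2$, which gives (a). For (b), use $\xi_1^2\le2z^2+C$ and (6.1) to obtain

$$Ee^{2uz^2}-1\le2uE\{\tau(W)^2e^{2cW}\}\le Cu.$$

For (c), write $z=z_1+z_2$, where $z_1=z\,1\{|\varepsilon_1|\le\tau(1+\zeta)\}$. Then $z_1^2\le\phi(1+\zeta)W$, so $z_1$ is sub-Gaussian with proxy $C\phi(1+\zeta)$. Also $|z_2|\le BW$. Hence, for $|s|\le2c/B$,

$$\log Ee^{s(z_2-Ez_2)}\le E(e^{sz_2}-1-sz_2)\le s^2E\{\tau(W)^2e^{2cW}\}\le Cs^2.$$

The Cauchy–Schwarz inequality now gives (c).

Next we use Gaussian smoothing, as in Catoni and Giulini (2017). Write $\ell=\ell_k$, let $V_i$ be the rows of $U_k$, and let $\pi_v=N(v,I_d/\ell)$. For $s>0$, put $f(x)=s\xi'U_kx-\sum_i\Gamma(sV_ix)$. Since $E\int e^f\,d\pi_0=1$, we have $\log\int e^f\,d\pi_0\le\ell$ with probability at least $1-e^{-\ell}$.

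On this event, the variational inequality for the Kullback–Leibler divergence gives $\int f\,d\pi_v\le\ell+\mathrm{KL}(\pi_v,\pi_0)=3\ell/2$ for every unit vector $v$. By convexity of $\Gamma$ and Jensen's inequality,

$$s\|U_k'\xi\|\le\frac{3\ell}2+\frac12\sup_{\|v\|=1}\sum_i\Gamma(2sV_iv)+\frac12\sum_i\log Ee^{u_i\xi_1^2},\qquad u_i=\frac{2s^2\|V_i\|^2}\ell. \tag{6.5}$$

We take $s=c_0\ell/\mu$ for a small constant $c_0$ and a suitable $\mu\ge\sqrt d$. It suffices to bound both sums by $C\ell$, for then $\|U_k'\xi\|\le C\mu$. Since $\sum_i\|V_i\|^2\le c^*d$, part (b) gives this bound for the second sum whenever $\max_iu_i\le c/B_2$.

If $k$ is spiky, take $\mu^2=d+\ell B_2$. Then $u_i\le2c_0^2c^*/B_2$, and (a) bounds the first sum. Moreover $\ell=4\log n$ and $B_2\le\phi(\log(n/q))$, so $\mu^2\le C(d+M^2)$.

If $k$ is not spiky, take $\mu^2=d+\ell\phi(1+\zeta)+\ell\zeta B^2$. Since $\tau_b(h)=b$ for $h\ge1+\log n$,

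$$b\le2B\log n,\qquad B_2\le\max\{\phi(1+\zeta),\,2B^2\log n\}.$$

Thus $\ell B_2/Q\le2\mu^2$. As $\|V_i\|^2\le4c^*/Q$, we get $u_i\le16c_0^2c^*/B_2$, as required.

For the first sum, let $x=U_kv$. Because $|\xi_1|\le2b$, the $n_k$ coordinates of $x$ that are largest in absolute value contribute at most

$$4sb\sqrt{4c^*n_k/Q}\le CsB\sqrt{\ell\zeta}\le C\ell .$$

The other coordinates satisfy $x_i^2\le4c^*/(Qn_k)\le32c^*\zeta/\ell$, so $2s|x_i|\le c/B$. By (c), they contribute at most $C\phi(1+\zeta)s^2\le C\ell$. ∎

**Lemma 3.** *Assume (C1)–(C3), and let $O=\{i:|\varepsilon_i|>\tau(H)\}$. If $k$ is not spiky, then with probability at least $1-2e^{-\ell_k}$,*

$$\omega_k(O)\le C(e^{-\nu H}+1/Q+\zeta/H).$$

**Proof.** The set $O$ contains each index independently with some probability $\pi\le e^{-H}$. Put $\sigma=(1-\nu)H/2$, and let $O'$ contain each index independently with probability $\pi'=e^{\sigma-H}$.

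Let $F$ be a set function that increases by an amount in $[0,1]$ whenever one element is added. Then

$$Ee^{\sigma F(O)}\;Ee^{-\sigma F(O')}\le1. \tag{6.6}$$

This is a form of a two-point inequality of Talagrand (1995, Section 2.3), and we include its proof. For a single index with increment $x$, the product equals

$$\{1+\pi(e^{\sigma x}-1)\}\{1-\pi'(1-e^{-\sigma x})\}\le\exp\{(1-e^{-\sigma x})(\pi e^{\sigma x}-\pi')\}\le1 .$$

In general, integrate out the last index to define $F_1=\sigma^{-1}\log E_\pi e^{\sigma F}$. The increments of $F_1$ lie in $[0,1]$, and the case of one index gives $E_{\pi'}e^{-\sigma F}\le e^{-\sigma F_1}$. Induction proves (6.6).

Now set $u=ec^*e^{-\nu H}+4c^*\log(2d)/(Q\sigma)$. Apply (6.3) with $a_0=4c^*/Q$ and $\mu=c^*\pi'$. Since $e\mu/u\le e^{-\sigma}$, it gives $\Pr(\omega_k(O')\le u)\ge1/2$.

Let $F(I)$ be the least number of elements that must be deleted from $I$ to make $\omega_k$ at most $u$. Then $Ee^{-\sigma F(O')}\ge1/2$, so $Ee^{\sigma F(O)}\le2$. Hence $F(O)\le\ell_k/\sigma$ with probability at least $1-2e^{-\ell_k}$. In that case (6.4) gives $\omega_k(O)\le u+4c^*/Q+32c^*\zeta/\sigma$. The claim follows because $2d\le n$. ∎

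**Lemma 4.** *Assume (C1)–(C3), (3.2) and $Q\ge C_1q$, with $C_1$ large. With probability at least $1-C(\log n)/n$, for all $k$ and all $v\in\mathbb R^n$,*

$$\|\Psi_k(\bar\varepsilon+v)-U_k'v\|\le C\sqrt{\Lambda_q(C_1)}+C\sqrt\eta\,\|v\| .$$

**Proof.** We work on the event where the conclusion of Lemma 3 holds for all non-spiky groups, and that of Lemma 2 holds for all groups and all the $O(\log n)$ levels $\min(2^jt,M)$. By Lemma 1, this event has the stated probability.

For spiky $k$, the left side is $\|U_k'\bar\varepsilon\|$, and Lemma 2 applies. Suppose that $k$ is not spiky. Each of $e^{-\nu H}$, $1/Q$ and $\zeta/H$ is at most $1/(C_1q)$. For large $C_1$, Lemma 3 and (6.4) therefore give

$$\omega_k(O)\le\eta,\qquad\omega_k(I)\le\eta\quad\text{whenever }|I|\le\ell_k/H. \tag{6.7}$$

Let $r=\bar\varepsilon+v$, $b=b_k(r)$ and $z=\psi_b(r)-\psi_b(\bar\varepsilon)-v$. The map $x\mapsto x-\psi_b(x)$ is 1-Lipschitz and vanishes on $[-b,b]$. Hence $|z_i|\le|v_i|$, and $z$ is supported on $O\cup\{i:|r_i|>b\}$. Consequently $\|U_k'z\|\le\sqrt{3\eta}\|v\|$.

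It remains to bound $U_k'\psi_b(\bar\varepsilon)=U_k'\psi_{b\wedge M}(\varepsilon)$ by Lemma 2. Write $\Phi=\Phi_q(C_1)$, so that $1\le\phi(1+\zeta)\le\Phi$. We have

$$\zeta B(b\wedge M)^2\le\max\Big\{\sup_{1+\zeta\le h\le H}\frac{\zeta\phi(h)}h,\ \frac{\zeta b^2}{H^2}\Big\}. \tag{6.8}$$

The supremum is at most $K\Phi$. To see this, suppose first that $h\le1+C_1q\zeta$, and take $w=\max\{1,(h-1)/(C_1\zeta)\}\le q$. Then $\phi(h)\le w\Phi$ and $w\zeta\le h$. If instead $h>1+C_1q\zeta$, then $H=\nu^{-1}\log(C_1q)$. In that case $\phi(h)\le KC_1q$ and $\zeta/h\le1/(C_1q)$.

If $b\le2t$, the second term in (6.8) is at most $4\zeta\phi(H)/H\le4K\Phi$.

If $b\ge4t$, the level $b/2$ was rejected in Step 1, so $\omega_k(\{i:|r_i|>b/2\})>2\eta$. This set lies in $O\cup I$, where $I=\{i:|v_i|>b/4\}$. By (6.7), $|I|>\ell_k/H$, and thus $\|v\|^2\ge\ell_kb^2/(16H)$. It follows that

$$\ell_k\zeta b^2/H^2\le16(\zeta/H)\|v\|^2\le16\eta\|v\|^2 .$$

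In both cases, $\|U_k'\psi_b(\bar\varepsilon)\|^2\le C(d+L\Phi+\eta\|v\|^2)$. ∎

The next lemma is the usual deterministic bound for the group Lasso, stated with a general linear term.

**Lemma 5.** *Under (C2), every $\Delta$ satisfies*

$$\|\Delta\|\le C(\|U\Delta\|+Q^{-1/2}|\Delta|_1). \tag{6.9}$$

*Suppose also that $\theta$ has at most $q$ nonzero groups, $Q/q$ exceeds a large constant, $\max_k\|f_k\|\le\lambda/2$ and $\|v\|\le\sqrt q\lambda$. Then*

$$F(\Delta)=\tfrac12\|U\Delta\|^2-(f+U'v)'\Delta+\lambda(|\theta+\Delta|_1-|\theta|_1)$$

*has a minimizer, and every minimizer satisfies $\|\Delta\|+\|U\Delta\|\le C_3\sqrt q\lambda$.*

**Proof.** Order the groups of $\Delta$ by decreasing norm and cut them into blocks of $Q$ groups. The norms of all blocks after the first sum to at most $Q^{-1/2}|\Delta|_1$. Applying (C2) to each block gives (6.9).

Put $x=\sqrt q\lambda$. We have $|\theta+\Delta|_1-|\theta|_1\ge|\Delta|_1-2\sqrt q\|\Delta\|$. So $F(\Delta)\le0$ implies

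$$\tfrac14\|U\Delta\|^2+\tfrac\lambda2|\Delta|_1\le x^2+2x\|\Delta\| .$$

Substituting into (6.9) yields

$$\|\Delta\|\le C(x^2+2x\|\Delta\|)^{1/2}+C\sqrt{q/Q}\,(x+2\|\Delta\|).$$

For large $Q/q$ this forces $\|\Delta\|\le Cx$, and then $\|U\Delta\|\le Cx$. The set $\{F\le0\}$ is therefore compact. It contains $0$, so a minimizer exists. ∎

The last lemma builds designs in which prescribed vectors are combinations of $w$ columns. Fix $\epsilon_0\in(0,1/2)$ with $(1-\epsilon_0)(1-2\epsilon_0)\ge c_*$ and $1+2\epsilon_0\le c^*$.

Given integers $1\le w\le q$ and $0\le N\le p/w$, define orthonormal vectors $e_1,\dots,e_N\in\mathbb R^{pd}$. The vector $e_\alpha$ equals $w^{-1/2}$ in the first coordinate of each of the groups $(\alpha-1)w+1,\dots,\alpha w$, and is zero elsewhere.

**Lemma 6.** *Under (C1), there is a set $I_1$ of $n_0\ge cn$ rows with the following property. Let $x_1,\dots,x_N$ be unit vectors supported on $I_1$, with $|x_\alpha'x_{\alpha'}|\le\epsilon_0w/Q$ for $\alpha\ne\alpha'$. Then there is a design with $Xe_\alpha=\sqrt n\,x_\alpha$ for all $\alpha$, for which both $U$ and $X/\sqrt n$ satisfy the inequalities in (C2).*

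**Proof.** Take a matrix whose columns form an orthonormal basis of the range of $P$. At least $n/2$ of its rows have squared norm at most $2R/n\le2n^{-\kappa}$. Keep each of these independently with probability $\epsilon_0/(2e)$. By (6.3), with probability tending to one, the kept rows form a matrix of squared norm at most $\epsilon_0$, and their number is of order $n$.

We thus obtain disjoint sets $I_1,I_2$ of size $n_0\ge cn$ such that $\|Px\|^2\le\epsilon_0\|x\|^2$ for all $x$ supported on $I_1\cup I_2$.

Let $\Pi$ be the projection onto the orthogonal complement of the $e_\alpha$. As $\vartheta$ ranges over vectors with at most $Q$ nonzero groups, $\Pi\vartheta$ ranges over at most $p^Q$ subspaces of dimension at most $Qd$. Let $G$ have independent $N(0,1/n_0)$ entries in the rows $I_2$ and zeros elsewhere.

On one such subspace, $G$ preserves squared norms up to a factor $1\pm\epsilon_0$, except with probability $2e^{CQd-cn_0}$ (Baraniuk et al. (2008), Lemma 5.1). By (C1), we can fix a $G$ that does so on all of them. Define

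$$n^{-1/2}X\vartheta=\sum_\alpha(e_\alpha'\vartheta)x_\alpha+G\Pi\vartheta .$$

If $\vartheta$ has at most $Q$ nonzero groups, then $\sum_\alpha|e_\alpha'\vartheta|\le\sqrt{Q/w}\,\|\vartheta\|$. So the cross terms among the $x_\alpha$ total at most $\epsilon_0\|\vartheta\|^2$. The two parts of $X\vartheta$ have disjoint supports, and hence

$$\big|\,\|X\vartheta\|^2/n-\|\vartheta\|^2\big|\le2\epsilon_0\|\vartheta\|^2.$$

Applying $I-P$ multiplies the squared norm by a factor in $[1-\epsilon_0,1]$. ∎

We take the vectors $x_\alpha$ from codes, a classical way to construct incoherent matrices (Kautz and Singleton (1964), DeVore (2007)). Given an integer $m\ge1$, put

$$D=\lceil mQ/(\epsilon_0w)\rceil,\qquad A=\lfloor n_0/D\rfloor. \tag{6.10}$$

Index $DA$ rows of $I_1$ by pairs (position, symbol), with $D$ positions and $A$ symbols. A word of length $D$ is then a set of $D$ rows.

Take a maximal family of words in which any two agree in fewer than $m$ positions. The indicator vectors of these codewords, divided by $\sqrt D$, satisfy the inner product condition of Lemma 6. By maximality, every word agrees with some codeword in at least $m$ positions. Also, distinct codewords differ within the first $m$ positions. The number $N_0$ of codewords therefore satisfies

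$$\Big(\frac{Am}{eD}\Big)^m\le A^m\Big/\binom Dm\le N_0\le A^m. \tag{6.11}$$

**Proof of Theorem 3.1.** We may treat the terms of $\Lambda_q$ separately, each with its own design and error law. We bound $\|\check\theta-\theta\|^2=n\|\check\beta-\beta\|^2$.

We first record a consequence of Fano's inequality. For $N\ge4j$, there is a family of $j$-subsets of $\{1,\dots,N\}$ with pairwise symmetric differences at least $j/2$ and log-cardinality at least $j\log(N/j)/5$ (Massart (2007), Lemma 4.10).

Let $e_1,\dots,e_N$ be orthonormal vectors, any $j$ of which involve at most $q$ groups. For $S$ in the family, put $\theta_S=b\sum_{\alpha\in S}e_\alpha$. Suppose that the divergence of the law of $Y$ under $\theta_S$ from its law under $0$ is at most $\|X\theta_S\|^2/(n\sigma^2)$. For a design from Lemma 6, this is at most $c^*b^2j/\sigma^2$. Suppose also that $j\log(N/j)\to\infty$ and

$$c^*b^2/\sigma^2\le\tfrac1{20}\log(N/j). \tag{6.12}$$

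Then Fano's inequality shows that every estimator has squared error at least $b^2j/8$, with probability at least $1/2$, under some $\theta_S$.

*The Gaussian terms.* Take any design from Lemma 6 and $N(0,1/4)$ errors. These satisfy (C3), and $\sigma^2=1/2$. Choose $b$ to give equality in (6.12).

Using the first coordinates of all groups, with $N=p$ and $j=q$, gives the bound $cq\log(p/q)\ge c\kappa qL$. If $d\ge L$, using all coordinates of the first $q$ groups, with $N=qd$ and $j=\lfloor qd/4\rfloor$, gives $cqd$. So $cq(d+L)$ is a lower bound.

*The term involving the rank.* Let $x\in(0,1)$ be a small constant. Rounding $w$ up loses at most a factor of two in $\Phi_q(x)$. It therefore suffices to prove the bound $cqL\phi(1+xw\zeta)/w$ for each integer $w\in[1,q]$. If $xw\zeta<1$, this follows from the Gaussian bound.

Otherwise put $h=2xw\zeta\ge1+xw\zeta$, and note that $Q/w\le\log n$. Take $m=\lceil2L/(\kappa\log n)\rceil$ in (6.10). With constants independent of $x$,

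$$D\asymp L/(w\zeta),\qquad D/m\le C\log n,\qquad A\ge cn^\kappa .$$

By (6.11), $N_0\ge n^{\kappa m/2}\ge p$. Apply Lemma 6 to $N=\lfloor p/w\rfloor$ codewords, and put $j=\lfloor q/w\rfloor$. Then $j\ge q/(2w)$ and $\log(N/j)\ge\kappa L/2$.

Let the errors have the symmetric law

$$\Pr\{\varepsilon_1=z\tau(h)\}\propto e^{-2hz^2},\qquad z\in\mathbb Z .$$

For integers $z_0\ge1$ we have $\Pr\{|\varepsilon_1|\ge z_0\tau(h)\}\le2.1e^{-2hz_0^2}\le e^{-hz_0^2}$. Taking $z_0=1$ verifies (C3) at all levels $h'\le h$. For $h'>h$, monotonicity of $\phi$ gives $\tau(h')\ge\tau(h)\sqrt{h'/h}$. So $|z|\tau(h)>\tau(h')$ forces $hz^2>h'$, and (C3) holds there too.

A shift of this law by $u\tau(h)$, with $u\in\mathbb Z$, has divergence exactly $2hu^2$ from it. Choose $b=\tau(h)\sqrt D$. Every coordinate of $X\theta_S/\sqrt n$ is then an integer multiple of $\tau(h)$, so we may take $\sigma^2=\phi(h)/2$.

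Now $b^2/\sigma^2=2hD\asymp xL$, so (6.12) holds when $x$ is small enough. The resulting lower bound is

$$b^2j/8=hD\phi(h)j/8\ge c\,qL\,\phi(1+xw\zeta)/w .$$

*The largest errors.* This is the effect found by Comminges et al. (2021). Take $w=1$ and $A=\lfloor n_0/q\rfloor$, and let $x_1,\dots,x_{qA}$ be distinct coordinate vectors. Let each error equal $M$ or $-M$ with probability $\pi/2$ each, and $0$ otherwise, where $\pi=q/n$. This law satisfies (C3).

Split the $qA$ indices into $q$ blocks of size $A$. In each block, choose one index $\alpha$ uniformly and independently. Let $\theta$ be the sum of the corresponding vectors $Me_\alpha$.

Call a block ambiguous if it has exactly one nonzero error, and this error is positive and is not at the chosen index. This has probability $(A-1)(\pi/2)(1-\pi)^{A-1}\ge c$.

Reveal to the estimator which blocks are ambiguous. In each of them two observations equal $M$, and the two are equally likely to carry the signal. So the squared error in that block is at least $M^2/2$ with conditional probability at least $1/2$. The number of blocks with such an error is at most $q$ and has mean at least $cq/2$. It is therefore at least $cq/4$ with probability at least $c/4$. This gives a lower bound of order $qM^2$ and completes the proof. ∎

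**Proof of Theorem 3.2.** Put $v_*=\varepsilon-\bar\varepsilon+\rho-P\varepsilon$. By (6.2), $E\|v_*\|^2\le C(qM^2+R+\|\rho\|^2)$. For large $C_2$, we thus have $\|v_*\|\le\sqrt q\lambda$ with probability at least $1-\delta$. Assume this event and the event of Lemma 4.

The $j$th residual vector is $\bar\varepsilon+v_j$, where $v_j=U(\theta-\theta^{(j)})+v_*$. As a function of $\Delta=\vartheta-\theta$, the objective (2.2) equals, up to a constant, the function $F$ of Lemma 5 with penalty $\lambda_j$ and

$$v=v_*,\qquad f_k=\Psi_k(\bar\varepsilon+v_j)-U_k'v_j .$$

We show by induction that $\|v_j\|\le(2C_3+1)\sqrt q\lambda_j$. For $j=0$ we have $\|v_0\|=\|y-\bar\varepsilon\|\le\|y\|+n\le\lambda_0$. If the claim holds at $j$, Lemma 4 gives

$$\max_k\|f_k\|\le C\{C_2^{-1/2}+(2C_3+1)C_1^{-1/4}\}\lambda_j\le\lambda_j/2$$

for large $C_1$ and $C_2$, since $C$ and $C_3$ do not depend on them. Lemma 5 then yields

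$$\|\theta^{(j+1)}-\theta\|+\|U(\theta^{(j+1)}-\theta)\|\le C_3\sqrt q\lambda_j .$$

Because $\lambda_j\le2\lambda_{j+1}$, the claim holds at $j+1$. At the last step $\lambda_j=\lambda$, and the last display is the assertion of the theorem. ∎

**Proof of Theorem 3.3.** (i) Since $U'P=0$, the objective (2.1) has the form in Lemma 5 with $f=U'\bar\varepsilon$ and $v=\varepsilon-\bar\varepsilon+\rho$.

The supremum defining $B(M)$ may be restricted to $h=1+w\zeta$ with $1\le w\le Q$. There $\zeta\phi(h)/h\le\phi(h)/w$, so $\zeta B(M)^2\le\Phi_Q(1)$. By Lemmas 1 and 2, $\max_k\|f_k\|^2\le C\Lambda_Q(1)$ with probability at least $1-2/n$. Now apply (6.2), Markov's inequality and Lemma 5.

(ii) Take $w=1$ and $m=\lfloor L/\log n\rfloor$ in (6.10). By (6.11), $N_0\le p$, so we can apply Lemma 6 to the whole code. Let $\theta$ have norm $b$ in each of the first $q$ groups and vanish elsewhere. Call this set of groups $S$. The value of $b$ is chosen below.

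For a large constant $C_4$, put $\pi=C_4qQL/n$ and $h=\log(1/\pi)$. Then $\pi\le C_4n^{-3\kappa/4}$ and $h\asymp\log n$. Let $\varepsilon_i=\tau(h)(\chi_i-\pi)$, where the $\chi_i$ are independent Bernoulli$(\pi)$ variables. Since $\tau(h)\pi\le1$, condition (C3) holds. Put

$$\lambda_*=\frac{\tau(h)m}{8\sqrt D},\qquad\text{so that}\qquad\lambda_*^2\asymp\frac{\tau(h)^2L}{Q\log n}\asymp\frac LQ\,\phi\Big(\log\frac n{qQL}\Big),$$

where the last relation uses (3.1). We must show that $\|U\Delta\|\ge c\sqrt q\lambda_*$ for $\Delta=\tilde\theta-\theta$.

The error variance is at most $\tau(h)^2\pi$. Hence

$$\frac{E\|P\varepsilon\|^2+E\|U_S'\varepsilon\|^2}{q\lambda_*^2}\le C\,\frac{(R+qd)Q^2\log n}n\longrightarrow0. \tag{6.13}$$

Split the symbols into $q$ classes of size at least $\lfloor A/q\rfloor$. For large $C_4$ we have $\pi\lfloor A/q\rfloor\ge2\log n$. So with probability at least $1-1/n$, every class at every position contains a row with $\chi_i=1$. This gives $q$ disjoint words made entirely of such rows.

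Assign each of these words to a codeword that agrees with it in at least $m$ positions. We have $\pi D=o(m)$. So if codeword $\alpha$ receives $N_\alpha\ge1$ words, then

$$x_\alpha'\varepsilon\ge\tau(h)(N_\alpha m-\pi D)/\sqrt D\ge4N_\alpha\lambda_* .$$

Let $S'$ be the set of the at most $q$ groups corresponding to these codewords. Since $\sum N_\alpha^2\ge q$, (6.13) shows that with probability tending to one,

$$\|U_{S'}'\varepsilon\|\ge4\sqrt q\lambda_*-\sqrt{c^*}\|P\varepsilon\|\ge2\sqrt q\lambda_*,\qquad\|U_S'\varepsilon\|\le\tfrac14\sqrt q\lambda_* .$$

The optimality conditions for (2.1) state that $\|U_k'\varepsilon-U_k'U\Delta\|\le\lambda$, with equality when $\tilde\theta_k\ne0$. There are three cases.

If $\lambda\le\lambda_*$, then $\sqrt{c^*}\|U\Delta\|\ge\|U_{S'}'U\Delta\|\ge\sqrt q\lambda_*$.

If $\lambda>\lambda_*$ and at least $q/2$ groups in $S$ are selected, then $\sqrt{c^*}\|U\Delta\|\ge\|U_S'U\Delta\|\ge(2^{-1/2}-\frac14)\sqrt q\lambda_*$.

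In the remaining case, $\lambda>\lambda_*$ and $\|\Delta\|\ge b\sqrt{q/2}$. Comparing the objective at $\tilde\theta$ and at $\theta$ gives $|\tilde\theta|_1\le qb+n\tau(h)^2/(2\lambda_*)$. With the choice $b=\max\{\lambda_*,n\tau(h)^2/\lambda_*\}$, it follows that $|\Delta|_1\le3qb$. Since $Q\ge C_1q$, (6.9) yields $\|U\Delta\|\ge cb\sqrt q\ge c\sqrt q\lambda_*$. ∎

**Proofs of the corollaries.** By (3.1) and the convexity of $w\mapsto\nu C_1w\zeta-\log w$,

$$\Phi_q(C_1)\le K\max\{e^{\nu C_1\zeta},\,e^{\nu C_1q\zeta}/q\}. \tag{6.14}$$

This is at most $2K$ when $C_1q\zeta\le\log(2q)$. Since $\Phi_q\ge1$, Corollary 3.1 and Corollary 4.2(i) follow from Theorems 3.1 and 3.2.

For $\phi(h)=h^\gamma$ and fixed $x>0$, we have $\Phi_u(x)\asymp1+u^{(\gamma-1)_+}\zeta^\gamma$. This gives the minimax rate in Corollary 4.1 and, by Theorem 3.3(i), the upper bound for the group Lasso. Theorem 3.1 matches that upper bound, except for the term $qL(\log n)^\gamma/(nQ)$ when $\gamma>1$. Theorem 3.3(ii) supplies this term if $Q\le n^{\kappa/4}$, and otherwise it is $o(qL/n)$.

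In Corollary 4.2(ii), $q\zeta/\log(2q)\to\infty$. Hence

$$\Phi_q(c)\ge\frac{e^{2cq\zeta/a}}{q(1+cq\zeta)}\ge n^{cq/(aQ)},$$

and (6.14) gives the upper bound. Part (iii) follows from Theorem 3.3(ii), because $n/L\ge n^\kappa$ and $q\le Q=n^{o(1)}$. ∎

## References

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* **28**, 253–263.

Belloni, A., Chernozhukov, V. and Wang, L. (2014). Pivotal estimation via square-root Lasso in nonparametric regression. *The Annals of Statistics* **42**, 757–788.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *The Annals of Statistics* **49**, 1347–1377.

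DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices. *Journal of Complexity* **23**, 918–925.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. In *International Conference on Machine Learning*. arXiv:2009.14774.

Huang, J. and Zhang, T. (2010). The benefit of group sparsity. *The Annals of Statistics* **38**, 1978–2004.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* **10**, 363–377.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *The Annals of Statistics* **39**, 2164–2204.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Berlin: Springer.

Nelson, J. and Nguyen, H. L. (2013). Sparsity lower bounds for dimensionality reducing maps. In *ACM Symposium on Theory of Computing*. arXiv:1211.0995.

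Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association* **115**, 254–265.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* **81**, 73–205.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Wei, F. (2012). Group selection in high-dimensional partially linear additive models. *Brazilian Journal of Probability and Statistics* **26**, 219–243.

Yu, Z., Levine, M. and Cheng, G. (2019). Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli* **25**, 1289–1325.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Ser. B* **68**, 49–67.

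Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *The Annals of Statistics* **36**, 1567–1594.
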